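# Regularized Distribution Matching Distillation on Finite Data: A Sharp Noise Threshold and Optimal Rates from a Memorizing Teacher

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized Distribution Matching Distillation (RDMD) trains a one-step translator by adding a transport cost to a diffusion-based matching loss. Its known guarantee needs an exact teacher and infinite data. We analyze its optimum, with an exact fake score, when there are $n$ unpaired samples per domain and the teacher has merely memorized its samples. We assume outputs in the unit ball and an optimal transport map with a non-degenerate Kantorovich potential.

If all noise levels exceed $(2\log n)^{-1/2}$ by a fixed factor, RDMD learns maps with polynomial potentials, and the dimension $d$ enters the error only through a norm of the potential. This threshold is sharp. On a Gaussian problem with $\log d\ll\log n\ll d$, a fixed share of weight below it makes RDMD fail for every regularization coefficient, even with an exact teacher. For Hölder potentials and data of covering dimension $k$, a suitable weighting attains the minimax rate, up to a logarithm at one value of $k$. A rule based on held-out data selects the weighting and the coefficient at the price of logarithmic factors. Gradient training is not analyzed.

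## 1. Introduction

Unpaired image-to-image (I2I) translation asks for a map between two domains that are known only through independent data sets. Optimal transport (OT) makes the task well posed, and diffusion models describe the target domain well. RDMD (Rakitin et al., 2024) joins the two. It distills a diffusion teacher into a one-step generator (Yin et al., 2024) and penalizes the cost of moving each input to its output. Rakitin et al. show that the optimal generator approaches the OT map as the penalty coefficient $\lambda$ vanishes. They leave non-asymptotic bounds and high dimensions open, and they choose $\lambda$ by experiment.

Finite data change this picture in two ways. First, the exact minimizer of the teacher's training loss reproduces its training set, so perfect distillation would only copy that set. Second, the generator's input is a finite data set, whereas ordinary distillation draws fresh noise. The student's output distribution therefore has finitely many atoms. In high dimension both distributions are far from the target unless the sample is exponentially large.

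We show that RDMD can nevertheless recover the OT map, because the transport cost supplies what the teacher has not learned. All results concern the objective with an exact fake score. The upper bounds assume bounded outputs and a non-degenerate potential (Assumption 2.1), and allow general costs. In this setting we:

1. Bound the error of RDMD for an arbitrary teacher density and an arbitrary source (Theorem 3.1).
2. Locate the critical noise level $t_c=(2\log n)^{-1/2}$. Above it, a memorizing teacher suffices for polynomial potentials in any dimension (Theorem 3.2). Below it, even an exact teacher fails on a high-dimensional Gaussian problem (Theorem 3.3).
3. Show that RDMD with a memorizing teacher is minimax optimal for Hölder potentials on unknown low-dimensional supports, up to a logarithm in one critical case (Theorems 3.4 and 3.5).
4. Choose the weighting and $\lambda$ from held-out target images, losing only logarithmic factors (Theorem 3.6).

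## 2. Background

### 2.1. Diffusion models

Let $Z\sim\mathcal N(0,I_d)$, and let $\phi_t$ be the density of $tZ$. For a distribution $\mu$ and a function $g$, write
$$\mu_t=\mu*\phi_t,\qquad P_tg(y)=\mathbb E\,g(y+tZ).$$
A *teacher* is any family of probability densities $q_t$. The *exact teacher* is $q_t=p^{\mathcal T}_t$, where $p^{\mathcal T}$ is the target distribution. Given independent samples $Y_1,\dots,Y_n\sim p^{\mathcal T}$, the *memorizing teacher* is
$$q_t(z)=\frac1n\sum_{i=1}^n\phi_t(z-Y_i).$$
Its score minimizes the empirical denoising loss, and its sampler returns the training points.

### 2.2. Regularized Distribution Matching Distillation

A generator is a measurable map $G$ into a compact set $\mathcal Y$. Unless stated otherwise, $\mathcal Y$ lies in the unit ball of $\mathbb R^d$. The weighting $\omega$ is a finite measure on $(0,1]$, and the cost $c$ is bounded and measurable. For an input distribution $\rho$ and $\mu=G_\#\rho$, the objective with an exact fake score is
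$$\mathcal L^\lambda(G)=\mathcal L(G)+\lambda\,\mathcal C(G),\qquad \mathcal L(G)=\int \mathrm{KL}(\mu_t\|q_t)\,\omega(dt),\qquad \mathcal C(G)=\mathbb E_\rho\, c(x,G(x)).\tag{1}$$

### 2.3. Unpaired I2I and optimal transport

Let $p^{\mathcal S}$ be the source distribution. Let $G^*$ be a generator with $G^*_\#p^{\mathcal S}=p^{\mathcal T}$.

**Assumption 2.1 (non-degenerate potential).** There are $\kappa>0$ and a function $f$, bounded and measurable on $\mathcal Y$, such that for $p^{\mathcal S}$-almost every $x$ and all $y\in\mathcal Y$,
$$c(x,y)-f(y)\ \ge\ c(x,G^*(x))-f(G^*(x))+\kappa\,|y-G^*(x)|^2 .$$

Integrating shows that $G^*$ is the OT map and that $f$ is a Kantorovich potential. For the quadratic cost, suppose that $G^*=\nabla\varphi$ is $L$-Lipschitz, with $\varphi$ convex on $\mathbb R^d$ and $\varphi^*$ bounded on $\mathcal Y$. Then the assumption holds with $f(y)=|y|^2-2\varphi^*(y)$ and $\kappa=1/L$. Neither distribution needs a density.

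## 3. Methodology

### 3.1. RDMD on finite data

Let $n\ge8$. The input distribution $\rho$ is either $p^{\mathcal S}$ or the empirical measure of $m\ge n$ independent source samples, which are independent of the teacher. Put
$$\nu=G^*_\#\rho,\qquad v_t=\mathrm{KL}(\nu_t\|q_t),\qquad \Delta=\|G-G^*\|_{L^2(\rho)}.$$
Thus $v_t$ is the loss that the *true* translations incur at noise level $t$.

We call $G$ *competitive* if $\mathcal L^\lambda(G)\le\mathcal L^\lambda(G^*)$. Every minimizer of (1) over a class containing $G^*$ is competitive. An optimization error of $\lambda\eta$ adds $2\eta$ to the bound (2) below.

For a finite source set, $\Delta$ is an in-sample error. To translate a new input, add it to the set, shuffle the set, and solve (1). By exchangeability, the expected squared error at the new input equals $\mathbb E\Delta^2$.

### 3.2. Analysis of the method

Write $\|g\|_t^2=\sup_{y\in\mathcal Y}\mathbb E\,g(y+tZ)^2$, and let $\mathrm{Lip}$ denote the Lipschitz constant on $\mathcal Y$.

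**Theorem 3.1.** *Let Assumption 2.1 hold. Suppose that $f=f_0+\int P_tg_t\,\omega(dt)$ on $\mathcal Y$. For every teacher, every competitive generator satisfies*
$$\kappa\Delta^2\le\frac{\mathrm{Lip}(f_0)^2}{\kappa}+4\lambda\int\|g_t\|_t^2\,\omega(dt)+\frac4\lambda\int v_t\,\omega(dt).\tag{2}$$

The student need not match the target at fine scales. It only has to match the expectation of one function, the potential, and high noise levels can enforce that. The last term shows why $\lambda$ should not be sent to zero on finite data.

For a polynomial $F$, define
$$\|F\|_{\mathcal H}^2=\sup_{y\in\mathcal Y}\sum_{j\ge0}\frac{\|\nabla^jF(y)\|_{\mathrm{HS}}^2}{j!},$$
where $\|\cdot\|_{\mathrm{HS}}^2$ is the sum of the squared entries of a tensor. Recall that $t_c=(2\log n)^{-1/2}$.

**Theorem 3.2 (above the threshold).** *Let Assumption 2.1 hold, and let the teacher be memorizing or exact. Let $\varepsilon\in(0,1]$, and let $\omega$ be a probability measure on $[(1+\varepsilon)t_c,1]$. For every polynomial $F$, competitive generators satisfy*
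$$\kappa\,\mathbb E\Delta^2\le\frac{\mathrm{Lip}(f-F)^2}{\kappa}+4\lambda\|F\|_{\mathcal H}^2+\frac{C_\varepsilon}{\lambda\, n^{\varepsilon^2/5}} .$$
*If instead $\omega$ is a probability measure on $[1/2,1]$ and $\lambda=1/(\|F\|_{\mathcal H}\sqrt n)$, then*
$$\kappa\,\mathbb E\Delta^2\le\frac{\mathrm{Lip}(f-F)^2}{\kappa}+\frac{C\|F\|_{\mathcal H}}{\sqrt n}.\tag{3}$$
*Here $C$ is universal and $C_\varepsilon$ depends only on $\varepsilon$.*

The constant in $t_c$ cannot be improved, as a Gaussian scaling problem shows. Let $\bar\omega$ be the probability measure proportional to $\omega(dt)/(1/d+t^2)$. It gives every interval $(0,t]$ at least the share that $\omega$ gives it.

**Theorem 3.3 (the threshold is sharp).** *Fix $\varepsilon\in(0,1/2]$ and $\eta\in(0,1]$, and set $b^2=\eta\varepsilon/2$. Take the quadratic cost and*
$$p^{\mathcal S}=\mathcal N(0,b^2I/d),\qquad p^{\mathcal T}=\mathcal N(0,I/d),\qquad G^*(x)=x/b .$$
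*Use $m=n$ source samples, and let $G$ minimize (1) over all maps into the centered ball $\mathcal Y$ of radius $1+\varepsilon/4$. Let $d\to\infty$ with $\log d\ll\log n\ll d$, and let $\omega$ be a probability measure with $\int\log(1/t)\,\omega(dt)<\infty$.*

1. *If $\omega$ is supported on $[(1+\varepsilon)t_c,1]$ and $\lambda=n^{-\varepsilon^2/40}$, then $\Delta\to0$ in probability, for the exact and for the memorizing teacher.*
2. *If $\bar\omega\big((0,(1-\varepsilon)t_c]\big)\ge\eta$ and the teacher is exact, then with probability tending to one, $\Delta\ge\varepsilon/2-o(1)$ simultaneously for all $\lambda>0$.*

The uniform weighting on $(0,1]$ falls under the second case for every $\eta<1$.

### 3.3. Low-dimensional data

When the data have low intrinsic dimension, smaller noise levels become usable. We say that $p^{\mathcal T}$ is *$(A,k)$-dimensional* if, for every $s\in(0,1]$, its support is covered by $As^{-k}$ balls of radius $s$. We take $k>2$, since smaller sets also satisfy this condition with $k=3$.

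Let $\alpha>1$ and $\beta=\alpha+1$. We write $\|f\|_{C^\beta}\le M$ if the derivatives of $f$ on $\mathbb R^d$ of orders $0,\dots,\lceil\beta\rceil-1$ are bounded by $M$ in operator norm, and the last one is $(\beta-\lceil\beta\rceil+1)$-Hölder with constant $M$. Put
$$t_j=2^{-j},\qquad \mathcal R_n=n^{-\min\left\{\frac12,\ \frac{2\alpha}{2\alpha-2+k}\right\}}.$$

**Theorem 3.4.** *Let Assumption 2.1 hold with $\|f\|_{C^\beta}\le M$, and let $p^{\mathcal T}$ be $(A,k)$-dimensional. Use the memorizing teacher with*
$$\lambda=n^{-1/2},\qquad \omega=\sum_{j\ge0:\ t_j\ge r}t_j^{\,\beta+k/2}\,\delta_{t_j},\qquad r=n^{-1/(2\alpha-2+k)}.$$
*Then competitive generators satisfy*
$$\mathbb E\Delta^2\le C(\alpha,k,A,\kappa)\,(1+M^2d^{\beta})\,\mathcal R_n,$$
*with an extra factor $\log n$ when $k=2\alpha+2$.*

No estimator has a better dependence on $n$ than (3) or $\mathcal R_n$.

**Theorem 3.5.** *Take the quadratic cost, let $\mathcal Y$ be the unit ball, and let $\kappa=1/2$. Consider any estimator that knows $p^{\mathcal S}$ and observes $n$ target samples. Its worst-case squared $L^2(p^{\mathcal S})$ risk over problems satisfying Assumption 2.1 is at least*

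1. *$c\,n^{-1/2}$, when $f$ ranges over polynomials of degree at most three with $\|f\|_{\mathcal H}\le1$;*
2. *$c(\alpha,k,d)\,\mathcal R_n$, when $\|f\|_{C^\beta}\le1$ and $p^{\mathcal T}$ is $(3^k,k)$-dimensional, for an integer $2<k\le d$.*

### 3.4. Choosing the weighting and the coefficient

The choices above involve unknown quantities. They can be replaced by a simple principle: the teacher should rate the translations about as well as it rates real held-out images.

Let the source set have $m$ points. Let $\nu^1,\dots,\nu^B$ be the empirical measures of $B$ independent held-out batches of $m$ target samples. For $j=0,\dots,J$, define
$$\hat v_j=\frac1m+\max_{i\le B}\mathrm{KL}(\nu^i_{t_j}\|q_{t_j}),\qquad \omega=\frac1{J+1}\sum_{j=0}^J\frac{\delta_{t_j}}{\hat v_j}.$$
We assume that the $\hat v_j$ are finite, as they are for the memorizing teacher.

Fix a class of generators containing $G^*$. Call $G$ *calibrated* if $\mathcal L(G)\le2$ and $\mathcal C(G)\le\mathcal C(G')$ for every $G'$ in the class with $\mathcal L(G')\le1$. A minimizer of (1), for any $\lambda>0$, is calibrated whenever $1\le\mathcal L(G)\le2$. So is a minimizer of $\mathcal C$ subject to $\mathcal L\le1$.

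**Theorem 3.6.** *Let Assumption 2.1 hold, and let the teacher be independent of the source set and of the held-out batches. With probability at least $1-\frac{J+1}{B+1}$, every calibrated generator satisfies*
$$\kappa\Delta^2\le\frac{\mathrm{Lip}(f_0)^2}{\kappa}+10\sqrt{J+1}\,\sum_{j=0}^J\|h_j\|_{t_j}\sqrt{\hat v_j}\tag{4}$$
*for all decompositions $f=f_0+\sum_jP_{t_j}h_j$ on $\mathcal Y$ simultaneously.*

*In particular, take the memorizing teacher, $m=n$, $J=\lceil\log_2n\rceil$ and $B=\lceil(J+1)/\delta\rceil$ with $\delta\in(0,1)$. There is an event of probability at least $1-\delta$ on which the expectation of $\Delta^2$ obeys (3) for every $F$, and obeys the bound of Theorem 3.4 whenever its assumptions on $f$ and $p^{\mathcal T}$ hold. Both bounds lose a factor $C\delta^{-1/2}\log n$.*

The rule uses no knowledge of $\alpha$, $k$, $\kappa$ or the potential.

## 4. Related work

**Distribution matching** by diffused KL divergences goes back to Wang et al. (2023), Luo et al. (2023) and Yin et al. (2024). The closest work is that of Rakitin et al. (2024), whose theorem covers the quadratic cost, an exact teacher, bounded densities and the limit $\lambda\to0$. Dumont et al. (2026) minimize a divergence over gradients of convex functions and leave the statistical question open. We know of no earlier finite-sample guarantee for RDMD.

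**OT map estimation** has so far relied mainly on explicit function classes or density estimators. Hütter and Rigollet (2021) obtained the exponent $2\alpha/(2\alpha-2+d)$, up to logarithms, for densities bounded above and below. Divol et al. (2022) treat general classes, including kernel classes, under a Poincaré inequality. Ding et al. (2024) remove that inequality, and their entropy bound gives $n^{-(\alpha+1)/d}$ for Hölder classes when $d$ is large. Balakrishnan and Manole (2025) reduce the problem to density estimation in the Wasserstein distance.

For $k>2\alpha+2$, Theorem 3.4 gives the Hütter–Rigollet exponent with the intrinsic dimension. It needs no density or Poincaré assumption, allows general costs, and places no smoothness constraint on the generator. The first step of our proof is the standard duality-gap argument (Gigli, 2011).

**Memorization** in diffusion models sets in at the collapse time identified by Biroli et al. (2024). The level $t_c$ is the worst case of this transition on the unit ball. The estimate above $t_c$ is a form of soft covering (Wyner, 1975; Han and Verdú, 1993). Our contribution is that this level decides whether RDMD learns the map, and that it matters even for an exact teacher. A related variance collapse with finitely many particles occurs in Stein variational gradient descent (Ba et al., 2022). The $\chi^2$ bound in Lemma A.2 follows Goldfeld et al. (2020).

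**Regularization theory** provides the template for Theorem 3.1, which is a nonlinear analogue of Tikhonov bounds in Hilbert scales (Natterer, 1984). Theorem 3.6 combines the discrepancy principle (Morozov, 1966), multiscale constraints (Nemirovski, 1985) and the rank argument of conformal prediction.

## 5. Examples

### 5.1. Gaussian toy problem

Let $I_t$ be the mutual information between $Y\sim\mu$ and $Y+tZ$. For every teacher,
$$\mathrm{KL}(\mu_t\|q_t)=\mathbb E_{y\sim\mu}\,\mathrm{KL}\big(\mathcal N(y,t^2I)\,\|\,q_t\big)-I_t .\tag{5}$$
Only $I_t$ rewards diversity, and on $n$ inputs it is at most $\log n$. Take the exact teacher for $\mathcal N(0,sI)$ with $s=1/d$. Then (5) becomes
$$\mathrm{KL}(\mu_t\|q_t)=\frac{\|G\|_{L^2(\rho)}^2}{2(s+t^2)}-I_t+c_t,\tag{6}$$
where $0\le c_t\le\frac d2\log(1+s/t^2)$ does not depend on $G$.

Let $\omega$ be uniform on $(0,1]$ and let the cost be quadratic. Put
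$$W=\int\frac{\omega(dt)}{2(s+t^2)}=\tfrac12\sqrt d\arctan\sqrt d,\qquad \theta=\frac{\lambda}{\lambda+W}.$$
Completing the square shows that a minimizer over all maps into $\mathbb R^d$ satisfies
$$\|G-\theta\,\mathrm{id}\|_{L^2(\rho)}^2\le\frac{\log n}{\lambda+W}.$$
For $\log n\ll\sqrt d$, RDMD therefore returns a shrunken copy of each input, whatever the source is.

### 5.2. Affine and patchwise translation

Take the quadratic cost and $G^*(x)=Sx+a$. Suppose that $S$ is symmetric with eigenvalues in $[1/L,L]$ and that $|a|\le1$. The potential is quadratic, with $\|f\|^2_{\mathcal H}\le C_Ld$. By (3),
$$\mathbb E\Delta^2\le C_L\sqrt{d/n}$$
for every source that $G^*$ maps into $\mathcal Y$. Thus $n\gg d$ samples suffice.

Next let $\mathcal Y=[-d^{-1/2},d^{-1/2}]^d$ be the pixel cube, and suppose that Assumption 2.1 holds with
$$f(y)=\frac1d\sum_{i=1}^d h_i\big(\sqrt d\,y_{N_i}\big).$$
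Each patch $N_i$ has at most $b$ pixels, each pixel lies in at most $b$ patches, and the $h_i$ are uniformly bounded in $C^2$.

Fix $\varepsilon>0$. By the Arzelà–Ascoli and Weierstrass theorems, each $h_i$ is $\varepsilon$-close in $C^1$ to a member of a finite list of polynomials. Their degrees are at most some $\ell\ge1$ independent of $d$. Replacing the $h_i$ by these polynomials gives $F$ with $\mathrm{Lip}(f-F)\le b\varepsilon$. The tensor $\nabla^jF$ has $O(d)$ nonzero entries, each of size $O(d^{j/2-1})$, so $\|F\|_{\mathcal H}^2=O(d^{\ell-1})$. By (3), every fixed accuracy is reached with polynomially many samples.

The teacher alone cannot do this. If $p^{\mathcal T}$ is uniform on the vertices of the cube, the sub-Gaussian maximal inequality shows that any measure on $n$ vertices is at squared Wasserstein distance at least $2-2\sqrt{2\log n/d}$ from $p^{\mathcal T}$. A student trained with $\rho=p^{\mathcal S}$ is at distance at most $\Delta$.

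## 6. Discussion and limitations

On finite data, the weighting and $\lambda$ act as statistical regularizers. A noise level should be weighted by how well the teacher generalizes there, and $\lambda$ should be raised until the translations are rated like real images.

Our results concern low values of the objective, and we do not show that gradient descent reaches them. The teacher must be a family of densities, which a non-conservative score network is not. The fake score is exact, and a fake network that generalizes may avoid the failure in Theorem 3.3. That theorem shows sharpness in the worst case, and structured targets can tolerate lower noise.

Assumption 2.1 with a smooth potential excludes discontinuous maps on connected sources. For regular sources with $k<2\alpha+2$, other estimators beat $n^{-1/2}$, and we have not proved that RDMD does. We report no experiments.

## A. Theory

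### A.1. Proof outline

By Assumption 2.1, a generator can be cheap and far from $G^*$ only if it changes the expectation of $f$. Writing $f$ as a mixture of Gaussian smoothings lets the matching loss control this expectation (Section A.3). It then remains to bound the loss of the true translations (Section A.4) and to decompose the potential (Section A.5). The failure below $t_c$ follows from (6). The lower bounds use sources that an OT map leaves almost invariant.

### A.2. Theoretical background

We use the following standard facts.

**(F1)** The Hellinger distance $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$ satisfies $\mathrm{TV}^2\le H^2\le\mathrm{KL}\le\chi^2$ and $H^2(p^{\otimes n},q^{\otimes n})\le nH^2(p,q)$.

**(F2)** For $a\ge1$,
$$\int\phi_t(z-y)^a\phi_t(z-y')^{1-a}dz=e^{a(a-1)|y-y'|^2/(2t^2)}.$$
By joint convexity, $\int\mu_t^a(\mu_t')^{1-a}\le e^{a(a-1)D^2/2}$ whenever $\mu$ and $\mu'$ live on a common set of diameter at most $Dt$.

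**(F3)** (von Bahr and Esseen, 1965.) For independent centered variables and $1\le a\le2$, we have $\mathbb E|\sum X_i|^a\le2\sum\mathbb E|X_i|^a$.

**(F4)** (Maurer, 2003.) For i.i.d. $\xi_i\ge0$ with mean one, $\mathbb P(\frac1n\sum\xi_i\le\frac12)\le e^{-n/(8\mathbb E\xi_1^2)}$.

**(F5)** For a polynomial $g$, the Hermite expansion gives
$$\mathbb E\,g(y+tZ)^2=\sum_{j\ge0}\frac{t^{2j}}{j!}\|\nabla^jP_tg(y)\|_{\mathrm{HS}}^2 .$$

**(F6)** (Assouad's lemma; Tsybakov, 2009, Theorem 2.12.) Let hypotheses be indexed by $\{0,1\}^N$, and let neighboring data laws be within $1/2$ in total variation. Suppose that bit $a$ alone determines the map on the $a$-th of $N$ disjoint sets, and that flipping it changes the map by at least $\sigma^2$ in squared $L^2$ norm. Then the minimax squared risk is at least $cN\sigma^2$.

### A.3. The basic inequality

**Lemma A.1.** *Let Assumption 2.1 hold, and let $f=f_0+\int P_tg_t\,\omega(dt)$ on $\mathcal Y$. For any generator, with $u_t=\mathrm{KL}(\mu_t\|q_t)$,*
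$$\kappa\Delta^2\le\frac{\mathrm{Lip}(f_0)^2}{\kappa}+2\big(\mathcal C(G)-\mathcal C(G^*)\big)+4\int\|g_t\|_t\sqrt{2(u_t+v_t)}\,\omega(dt).$$

*Proof.* Put $y=G(x)$ in Assumption 2.1 and integrate:
$$\kappa\Delta^2\le\mathcal C(G)-\mathcal C(G^*)+\int f\,d(\nu-\mu).$$
The function $f_0$ contributes at most
$$\mathrm{Lip}(f_0)\Delta\le\frac{\kappa\Delta^2}2+\frac{\mathrm{Lip}(f_0)^2}{2\kappa}.$$
By the Cauchy–Schwarz inequality,
$$\int P_tg_t\,d(\nu-\mu)=\int g_t\,(\sqrt{\nu_t}+\sqrt{\mu_t})(\sqrt{\nu_t}-\sqrt{\mu_t})\le2\|g_t\|_t\,H(\mu_t,\nu_t).$$
The triangle inequality through $q_t$ and (F1) give $H^2(\mu_t,\nu_t)\le2(u_t+v_t)$. Combining these bounds and rearranging proves the lemma. ∎

*Proof of Theorem 3.1.* We may assume that $\int v_t\,\omega(dt)<\infty$. A competitive generator has
$$\mathcal C(G)-\mathcal C(G^*)\le\frac1\lambda\int(v_t-u_t)\,\omega(dt).$$
Also,
$$4\|g_t\|_t\sqrt{2(u_t+v_t)}\le4\lambda\|g_t\|_t^2+\frac2\lambda(u_t+v_t).$$
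Insert both bounds into Lemma A.1. The terms with $u_t$ cancel, and (2) follows. ∎

### A.4. The loss of the true translations

Write $p=p^{\mathcal T}$. Note that $\nu$ is either $p$ or the empirical measure of at least $n$ independent samples from $p$.

**Lemma A.2.** *Let $p$ be supported in the unit ball, and let the teacher be exact or memorizing.*

- *(a) If $\varepsilon\in(0,1]$ and $t\ge(1+\varepsilon)t_c$, then $\mathbb Ev_t\le C_\varepsilon n^{-\varepsilon^2/5}$.*
- *(b) If $t\in[1/2,1]$, then $\mathbb Ev_t\le C/n$.*
- *(c) If $p$ is $(A,k)$-dimensional with $k>2$, and $t\le1$, then $\mathbb Ev_t\le C_kAt^{-k}/n$.*

*Proof.* Let $\hat p$ be an empirical measure of $n$ samples. The bounds below only improve for larger samples.

**Part (a).** Put $a=1+\varepsilon$, and let $Y\sim p$. By (F3),
$$\mathbb E|\hat p_t(z)-p_t(z)|\le4n^{-\varepsilon/a}\big(\mathbb E\,\phi_t(z-Y)^a\big)^{1/a}.$$
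Integrate in $z$, apply Jensen's inequality with respect to $\phi_t(z)dz$, and use (F2) with $y'=0$. Since $1/(2t^2)\le(\log n)/a^2$, we obtain
$$\mathbb E\|\hat p_t-p_t\|_1\le4n^{-\varepsilon/a}e^{\varepsilon/(2t^2)}\le4n^{-\varepsilon^2/a^2}\le4n^{-\varepsilon^2/4}.$$
Hence $\mathbb E\,\mathrm{TV}(\nu_t,q_t)\le4n^{-\varepsilon^2/4}$.

For $X\ge1$ and $U\ge0$,
$$\log X\le(1-1/X)(1+\log X)\le(1+U)(1-1/X)+Xe^{-U}.$$
Apply this to $X=\nu_t/q_t$ where $X\ge1$, and integrate against $\nu_t$. By (F2),
$$v_t\le(1+U)\,\mathrm{TV}(\nu_t,q_t)+e^{4/t^2-U}.$$
Since $4/t^2\le8\log n$, the choice $U=9\log n$ proves (a).

**Reduction for (b) and (c).** By independence,
$$\mathbb Ev_t=\mathbb E\,\mathrm{KL}(\nu_t\|p_t)+\mathbb E\,\mathrm{KL}(p_t\|q_t).$$
The first term is at most $\mathbb E\chi^2(\nu_t\|p_t)$. For the second, put $R=p_t/\hat p_t$. The elementary inequality
$$\log R-1+1/R\le e^2(1-1/R)^2+(\log R-2)_+$$
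gives
$$\mathrm{KL}(p_t\|\hat p_t)\le e^2\chi^2(\hat p_t\|p_t)+\int_2^\infty p_t(R>e^u)\,du.\tag{7}$$

Partition the support into $N$ cells of diameter at most $Dt$, discarding null cells. A cell $C$ has mass $w_C$ and conditional law $p^C$. It contains $n_C$ samples, with empirical law $\hat p^C$. Since $p_t\ge w_Cp_t^C$, (F2) gives
$$\mathbb E\chi^2(\hat p_t\|p_t)\le\frac1n\sum_C\int\frac{\mathbb E_{Y\sim p^C}\,\phi_t(z-Y)^2}{p_t^C(z)}\,dz\le\frac{Ne^{D^2}}n.\tag{8}$$

**The tail of $R$.** Define
$$S_C(z)=\frac1n\sum_{i=1}^n\frac{\mathbf 1\{Y_i\in C\}\,\phi_t(z-Y_i)}{w_C\,p^C_t(z)},$$
so that $\hat p_t=\sum_Cw_Cp_t^CS_C$. For $u\ge2$, subadditivity of the positive part yields
$$p_t(R>e^u)\le\int(2p_t-e^u\hat p_t)_+\le2\sum_Cw_C\,p_t^C\big(S_C<2e^{-u}\big).\tag{9}$$
We bound the last probability, over the sample and $z\sim p_t^C$, in two ways.

First, let $\zeta=\phi_t(z-Y)/p_t^C(z)$ with $Y\sim p^C$, and let $Q(z)=\mathbb E\zeta^2$. Since $\mathbb E\zeta=1$, we have $Q^2\le\mathbb E\zeta^3$. Thus $\int Q^2p_t^C\le e^{3D^2}$ by (F2). The summands of $S_C$ have mean one and second moment $Q/w_C$. By (F4) and $e^{-x}\le x^{-2}$,
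$$\mathbb P(S_C<2e^{-u})\le\frac{64\,e^{3D^2}}{(nw_C)^2}.$$

Second, if $n_C\ge1$, then (F2) gives
$$\int\frac{p_t^C}{S_C}=\frac{nw_C}{n_C}\int\frac{(p_t^C)^2}{\hat p_t^C}\le\frac{nw_C}{n_C}\,e^{D^2}.$$
For a binomial variable, $\mathbb E[\mathbf 1\{n_C\ge1\}\,nw_C/n_C]\le2$. Markov's inequality therefore gives
$$\mathbb P(S_C<2e^{-u},\,n_C\ge1)\le4e^{D^2-u}.$$

The geometric mean of the two bounds is $16e^{2D^2-u/2}/(nw_C)$. An empty cell contributes $w_C(1-w_C)^n\le1/n$ to the expected sum in (9), and it contributes nothing if $N=1$. We conclude that
$$\mathbb E\,p_t(R>e^u)\le\frac{2N}n\Big(\mathbf 1\{N>1\}+16e^{2D^2-u/2}\Big).\tag{10}$$

**Part (b).** Use a single cell and $D=4$ in (8) and (10), and substitute into (7).

**Part (c).** In (8), use a cover by balls of radius $t$, so that $D=2$ and $N\le At^{-k}$. In (10), let the partition depend on $u$: take $D^2=u/8$ and balls of radius $s=t\sqrt{u/32}$.

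If $s<1$, the right side of (10) is at most $34A(t^2u/32)^{-k/2}/n$. If $s\ge1$, one cell suffices, and the right side is at most $32e^{-u/4}/n$. Both bounds are integrable over $u\ge2$, because $k>2$. Substitution into (7) proves (c). ∎

### A.5. Decomposition of the potential

**Lemma A.3.** *Let $\|f\|_{C^\beta}\le M$ and $K=C_\beta Md^{\beta/2}$. For every $J\ge0$, we can write $f=f_0+\sum_{j=0}^JP_{t_j}h_j$ with*
$$\mathrm{Lip}(f_0)\le Kt_J^\alpha,\qquad\|h_j\|_\infty\le Kt_j^\beta .$$

*Proof.* Let $\ell=\lceil\beta\rceil$ and
$$E_t=(I-P_t)^\ell=\sum_{i=0}^\ell\binom\ell i(-1)^iP_{t\sqrt i}.$$
The operator $I-P_t$ lowers the degree of a polynomial by two, so $E_t$ annihilates polynomials of degree less than $2\ell$. Subtract the Taylor polynomials of $f$ and $\nabla f$ at the evaluation point, and use $\mathbb E|Z|^\beta\le C_\beta d^{\beta/2}$. This gives
$$\|E_tf\|_\infty\le C_\beta Md^{\beta/2}t^\beta,\qquad\|\nabla E_tf\|_\infty\le C_\beta Md^{\alpha/2}t^\alpha .$$
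Now telescope:
$$f=(I-E_1)f+\sum_{j=1}^J(E_{t_{j-1}}-E_{t_j})f+E_{t_J}f,$$
and set $f_0=E_{t_J}f$.

The operator $I-E_1$ is a polynomial in $P_1$ without constant term. This gives $h_0$ with $\|h_0\|_\infty\le2^\ell M$. Since $P_{2t}=P_t^4$,
$$E_{2t}-E_t=\big[(I+P_t+P_t^2+P_t^3)^\ell-I\big]E_t .$$
The bracket has no constant term, and its nonnegative coefficients sum to less than $4^\ell$. Factoring out $P_{t_j}$ gives $h_j$ with $\|h_j\|_\infty\le4^\ell\|E_{t_j}f\|_\infty$. ∎

### A.6. Proofs of the upper bounds

*Proof of Theorem 3.2.* The operator $P_t$ is invertible on polynomials, so there is a polynomial $g_t$ with $P_tg_t=F$. By (F5), $\|g_t\|_t\le\|F\|_{\mathcal H}$ for $t\le1$. As $\omega$ is a probability measure,
$$f=(f-F)+\int P_tg_t\,\omega(dt).$$
Apply Theorem 3.1 and take expectations. Parts (a) and (b) of Lemma A.2 give the two claims. ∎

*Proof of Theorem 3.4.* Let $J$ be the largest integer with $t_J\ge r$. Apply Lemma A.3 and put $g_{t_j}=h_j/t_j^{\beta+k/2}$. Theorem 3.1 and Lemma A.2(c) give
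$$\kappa\,\mathbb E\Delta^2\le\frac{K^2(2r)^{2\alpha}}\kappa+\frac{4K^2+4C_kA}{\sqrt n}\sum_{j=0}^Jt_j^{\,\beta-k/2}.$$
We have $r^{2\alpha}\le\mathcal R_n$. If $k<2\beta$, the sum is bounded. If $k=2\beta$, it is $O(\log n)$. If $k>2\beta$, it is $O(r^{\beta-k/2})$, and $n^{-1/2}r^{\beta-k/2}=r^{2\alpha}$. ∎

*Proof of Theorem 3.6.* Given the teacher, the measures $\nu,\nu^1,\dots,\nu^B$ are i.i.d. At a fixed noise level, $\nu$ has the strictly largest loss with probability at most $1/(B+1)$. By a union bound, $v_{t_j}\le\hat v_j$ for all $j$ with the stated probability.

On this event $\mathcal L(G^*)\le1$. A calibrated generator therefore has $\mathcal C(G)\le\mathcal C(G^*)$ and $u_{t_j}\le2(J+1)\hat v_j$. Apply Lemma A.1 with $g_{t_j}=h_j/\omega(\{t_j\})$. Since $4\sqrt6<10$, this gives (4).

For the last claim,
$$\mathbb E\sqrt{\hat v_j}\le\big(1/n+B\,\mathbb Ev_{t_j}\big)^{1/2},\qquad\sqrt{(J+1)(B+1)}\le C\delta^{-1/2}\log n .$$
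To obtain (3), take $h_0$ with $P_1h_0=F$, set the other $h_j$ to zero, and use Lemma A.2(b). To obtain Theorem 3.4, use the decomposition from its proof, which only involves levels $t_j\ge r\ge1/n$, together with Lemma A.2(c). ∎

### A.7. Proof of Theorem 3.3

Gaussian concentration gives $p^{\mathcal T}(\mathcal Y^c)\le e^{-d\varepsilon^2/32}$. Since $\log n\ll d$, with probability tending to one all teacher samples and all points $G^*(x_i)$ lie in $\mathcal Y$. The points $x_i=b\,G^*(x_i)$ then lie in $\mathcal Y$ as well. A minimizer of (1) exists by compactness and lower semi-continuity.

**Part 1.** Condition on this event. The teacher samples and the points $G^*(x_i)$ are then i.i.d. from $p'=p^{\mathcal T}(\cdot\mid\mathcal Y)$, and the minimizer is competitive. Assumption 2.1 holds with $f(y)=(1-b)|y|^2$ and $\kappa=b$.

Rescale space by the factor $1+\varepsilon/4$. The outputs now lie in the unit ball, and the noise levels lie in $[(1+\varepsilon/2)t_c,1]$. We also have $\|f\|_{\mathcal H}^2=O(d)$. For the memorizing teacher, Theorem 3.2 gives
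$$\mathbb E\Delta^2=O\big(\lambda d+n^{-\varepsilon^2/20}/\lambda\big)=O\big(d\,n^{-\varepsilon^2/40}\big)\to0 .$$
For the exact teacher,
$$\mathbb Ev_t=\mathbb E\,\mathrm{KL}(\nu_t\|p'_t)+\mathrm{KL}(p_t'\|p^{\mathcal T}_t).$$
Lemma A.2(a) bounds the first term. The second is at most $-\log p^{\mathcal T}(\mathcal Y)$, which is eventually below $1/n$. Theorem 3.1 then gives the same conclusion.

**Part 2.** Write $s=1/d$, $a=\|G\|_{L^2(\rho)}$, $\hat b=\|\mathrm{id}\|_{L^2(\rho)}$ and $\gamma=s/t_c^2=2(\log n)/d$. Note that $\gamma\to0$.

The identity is admissible and has zero cost, so $\mathcal L(G)\le\mathcal L(\mathrm{id})$ for every $\lambda$. Apply (6) to both sides, and drop the nonnegative mutual information of the identity. This gives
$$\int\big[a^2-2(s+t^2)I_t\big]\,\bar\omega(dt)\le\hat b^2 .$$
The output distribution has at most $n$ atoms and second moment $a^2$. Hence
$$I_t\le\log n=\frac1{2t_c^2},\qquad I_t\le\frac{a^2}{2t^2}.$$
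For $t\le(1-\varepsilon)t_c$, the first bound makes the bracket at least $a^2-(1-\varepsilon)^2-\gamma$. For larger $t$ we have $t\ge t_c/2$, and the second bound makes the bracket at least $-4\gamma a^2$. Therefore
$$\Big(1-\frac{4\gamma}\eta\Big)a^2\le(1-\varepsilon)^2+\gamma+\frac{\hat b^2}\eta .$$
In probability, $\hat b^2\to\eta\varepsilon/2$ and $\|G^*\|_{L^2(\rho)}\to1$. Since $(1-\varepsilon)^2\le1-3\varepsilon/2$, we obtain $a^2\le1-\varepsilon+o(1)$, uniformly in $\lambda$. Finally,
$$\Delta\ge\|G^*\|_{L^2(\rho)}-a\ge\varepsilon/2-o(1).\qquad∎$$

### A.8. Proof of Theorem 3.5

Suppose that $\|\nabla^2f\|\le1$ on $\mathcal Y$, and put $S=\mathrm{id}-\nabla f/2$. The function $y\mapsto|x-y|^2-f(y)$ is $1$-strongly convex on $\mathcal Y$, and it is stationary where $S(y)=x$. For sources supported in $S(\mathcal Y)$, Assumption 2.1 thus holds with $G^*=S^{-1}$ and $\kappa=1/2$.

For an integer $L\ge1$, define weights on $\mathbb Z$ by
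$$w_i=\frac{(L-|i|)_+^2}{\Sigma},\qquad \Sigma=\frac{L(2L^2+1)}3 .$$
They sum to one and satisfy
$$\sum_i\big(\sqrt{w_i}-\sqrt{w_{i-1}}\big)^2=\frac{2L}\Sigma\le\frac3{L^2},\qquad w_i\ge\frac1{4L}\ \text{ for }|i|\le L/2 .\tag{11}$$
If a source puts mass $w_i$ on the points of an orbit $x_i=S^{-i}(x_0)$, then $G^*$ only shifts these weights.

**Part 1.** Take $f(y)=\theta(y_1/4-y_1^3/3)$. Fix an absolute constant $\theta>0$ small enough that $\|f\|_{\mathcal H}\le1$ and $\|\nabla^2f\|\le1$ on $\mathcal Y$. Then $S$ is a bijection of the segment between $\pm e_1/2$.

Use the orbit of $x_0=0$ with $L=\lceil\sqrt{12n}\rceil$, and compare the potentials $0$ and $f$. By (11) and (F1), the two data laws are within $1/2$ in total variation. The two maps differ by at least $w_0|x_1|^2\ge c/L$ in squared norm. Now apply (F6) with $N=1$.

**Part 2.** Let $\psi(y)=2y_1\chi(|y|)$, where $\chi$ is smooth, equals one on $[0,1/2]$, and vanishes on $[3/4,\infty)$. Let $r\le1/2$. In the span of the first $k$ coordinates, choose $N\asymp r^{-k}$ centers $a$ that are $2r$-separated and satisfy $|a|\le1/2$. For $\tau\in\{0,1\}^N$, put
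$$f_a(y)=\theta r^\beta\,\psi\Big(\frac{y-a}r\Big),\qquad f_\tau=\sum_a\tau_af_a .$$
The supports of the $f_a$ are disjoint. For a small constant $\theta\le1/2$, we therefore have $\|f_\tau\|_{C^\beta}\le1$. As $\beta>2$, this includes $\|\nabla^2f_\tau\|\le1$.

The map $S_a=\mathrm{id}-\nabla f_a/2$ is a bijection. It preserves the ball of radius $r$ around $a$ and the line $a+\mathbb Re_1$. Within distance $r/2$ of $a$, it is the translation by $-\theta r^\alpha e_1$. Its orbit $x_{a,i}=S_a^{-i}(a)$ thus satisfies
$$x_{a,i}=a+i\theta r^\alpha e_1\qquad\text{for }0\le i\le I:=\lfloor r^{1-\alpha}/(2\theta)\rfloor ,$$
and $I\ge1$.

Take
$$p^{\mathcal S}=\frac1N\sum_a\sum_iw_i\,\delta_{x_{a,i}},\qquad L=\big\lceil\sqrt{12n/N}\,\big\rceil .$$
Every target lies in a $k$-dimensional unit ball, so it is $(3^k,k)$-dimensional. By (11), neighboring targets have $H^2\le3/(NL^2)\le1/(4n)$. Their data laws are therefore within $1/2$ in total variation. Flipping one bit changes the map by at least
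$$\frac{\theta^2r^{2\alpha}}{4NL}\min\{I,L/2\}$$
in squared norm. Whenever $N\le Cn$, (F6) bounds the risk from below by a constant multiple of
$$r^{2\alpha}\min\Big\{1,\ \frac{r^{1-\alpha}}{\sqrt{nr^k}}\Big\}.$$
The choice $r=1/2$ gives $cn^{-1/2}$. The choice $r=\frac12n^{-1/(2\alpha-2+k)}$ gives $cn^{-2\alpha/(2\alpha-2+k)}$. The larger of the two is $c\,\mathcal R_n$. ∎
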